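# Statistical inference for a stochastic generalized logistic differential equation observed at arbitrary times: a sharp condition for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation for the stochastic generalized logistic differential equation (SGLDE) in its persistent regime. The growth rate, shape parameter, carrying capacity and noise level are all unknown, and the solution is recorded at arbitrary deterministic times tending to infinity. The estimators of the shape parameter and the carrying capacity are consistent for every such schedule. Those of the growth rate and the noise level are consistent if $\sum_i(1+\lambda\Delta_i)^\kappa e^{-2\lambda\Delta_i}=\infty$, where $\Delta_i$ are the gaps between observations and $\lambda$ is the spectral gap. If the series converges, consistent estimation of these two parameters is impossible. The exponent $\kappa$ jumps from $0$ to $1/2$ at an explicit noise level. For arbitrary bounded gaps we also prove asymptotic normality.

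## 1. Introduction and contribution

The Richards equation extends logistic growth by a shape parameter, which moves the inflection point of the growth curve. Perturbing the per capita growth rate by white noise gives the SGLDE.

Baltazar-Larios, Delgado-Vences, Diaz-Infante and Lince Gomez [3] studied inference for this model with known carrying capacity. Their main theorem states that, for a continuously observed path, the maximum likelihood estimators (MLEs) of the growth rate and the shape parameter converge in probability as the time window grows. For sparse records they propose an EM algorithm, supported by simulations. They leave asymptotic normality open.

In this paper we determine exactly how much of the path can be discarded before consistency is lost.

**Our contribution.** We work with the exact likelihood of the recorded values. Theorem 3.1 gives a necessary and sufficient condition on the observation times for consistent estimation of all four parameters, and shows that the MLE is consistent whenever the condition holds. The gaps may tend to zero, tend to infinity, or oscillate between the two. Convergence is almost sure under a logarithmic strengthening of the assumptions. Theorem 3.2 gives asymptotic normality for every schedule with bounded gaps.

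**Logistic deterministic equation.** Positive solutions of $X'=\alpha X[1-(X/K)^m]$ approach $K$ at the exponential rate $m\alpha$. Multiplying $\alpha$ by a constant only changes the clock. The stochastic model has the same symmetry, and the speed of the clock is the one quantity that sparse data can lose.

**Literature review.** For $m=1$, consistency and asymptotic normality of the continuous-time MLE are proved in [8]. The general theory for continuously observed ergodic diffusions is in [14].

For discrete data, the closest work is that of Dacunha-Castelle and Florens-Zmirou [5], who treat the exact MLE with equidistant observations. Beskos, Papaspiliopoulos and Roberts [4] compute the exact MLE by Monte Carlo, with the logistic model as an example, and their large-sample analysis also assumes equal gaps. Independent, identically distributed gaps are treated in [1], and approximate MLEs with vanishing mesh in [10]. These results do not cover gaps that tend to infinity. We know of no earlier necessary and sufficient condition on the schedule for this model, even for $m=1$.

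Section 2 introduces the model, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. A stochastic generalized logistic differential equation

**Stochastic extension.** Let $B$ be a standard Brownian motion, let $\alpha,m,K,\sigma>0$, and consider
$$dX(t)=\alpha X(t)\big[1-(X(t)/K)^m\big]dt+\sigma X(t)\,dB(t).\tag{2.1}$$
The initial value $X(0)>0$ may be random. It is independent of $B$, and its law does not depend on the parameters. We assume persistence, that is, $\alpha>\sigma^2/2$. Put
$$s=\frac{\sigma^2}2,\qquad \rho=\frac{2\alpha}{\sigma^2}-1,\qquad \beta=\frac{2\alpha}{\sigma^2K^m},\qquad \eta=(\rho,\beta,m).$$
Then $\theta=(\eta,s)\in(0,\infty)^4$ is a smooth reparametrization, and knowing $\eta$ is the same as knowing $(m,K,\alpha/\sigma^2)$. The process $Y=\log X$ solves
$$dY=s\,b(Y)\,dt+\sqrt{2s}\,dB,\qquad b(y)=\rho-\beta e^{my}.$$
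It is reversible, with invariant density $\pi_\eta(y)\propto\exp(\rho y-\beta e^{my}/m)$.

**Transition density.** Let $\psi=\sqrt{\pi_\eta}$ and
$$H=-\frac{d^2}{dy^2}+V,\qquad V(y)=\frac{\rho^2}4-\frac{\beta(\rho+m)}2e^{my}+\frac{\beta^2}4e^{2my}.$$
Let $\phi_t$ be the $N(0,2t)$ density and $\omega$ a standard Brownian bridge. By Girsanov's theorem (see [5]), the transition density of $Y$ over a time $\Delta$ is $p^\eta_{s\Delta}$, where
$$p_t(x,y)=\frac{\psi(y)}{\psi(x)}k_t(x,y),\qquad k_t(x,y)=\phi_t(y-x)\,\mathbb E\exp\Big(-t\int_0^1V(\zeta_u)\,du\Big),\tag{2.2}$$
and $\zeta_u=x+u(y-x)+\sqrt{2t}\,\omega_u$. The function $k_t$ is the kernel of $e^{-tH}$ on $L^2(\mathbb R)$.

The potential $V$ is a Morse potential, and its spectrum is classical ([16]; see [2] for the diffusion form). It consists of the half-line $[\rho^2/4,\infty)$ and the simple eigenvalues $jm(\rho-jm)$, for integers $0\le j<\rho/(2m)$. The ground state is $\psi$. The spectral gap of $H$ is therefore $\gamma=m(\rho-m)$ if $\rho>2m$, and $\gamma=\rho^2/4$ otherwise. We set $\lambda=s\gamma$ and define $\kappa$ by
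$$(\lambda,\kappa)=\begin{cases}\Big(m\big(\alpha-\tfrac{m+1}2\sigma^2\big),\ 0\Big),&\alpha>(m+\tfrac12)\sigma^2,\\[6pt] \Big(\dfrac{(\alpha-\sigma^2/2)^2}{2\sigma^2},\ \dfrac12\Big),&\tfrac12\sigma^2<\alpha\le(m+\tfrac12)\sigma^2.\end{cases}\tag{2.3}$$

**Aim.** We seek all schedules of observation from which $\theta$ can be recovered.

## 3. Model and data

### 3.1. Discrete (incomplete) observation

Fix any deterministic times $0=t_0<t_1<\cdots$ with $t_n\to\infty$. Write $\Delta_i=t_i-t_{i-1}$ and $Y_i=Y(t_i)$. A subscript $0$ on a parameter marks its true value.

Let $\Theta\subset(0,\infty)^4$ be any compact set containing $\theta_0$. It may encode a constraint, such as the choice $K=1$ of [3]. The MLE $\hat\theta_n$ is any measurable maximizer over $\Theta$ of
$$L_n(\theta)=\prod_{i=1}^np^\eta_{s\Delta_i}(Y_{i-1},Y_i).$$

### 3.2. Consistency of MLEs

Define
$$N_n=1+\sum_{i=1}^n(\Delta_i\wedge1),\qquad S_n=\sum_{i=1}^n(1+\lambda_0\Delta_i)^{\kappa_0}e^{-2\lambda_0\Delta_i}.$$
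Since $t_n\to\infty$, we always have $N_n\to\infty$.

**Theorem 3.1.** *For every schedule, the following statements hold.*

*(i) The estimators $\hat m_n$, $\hat K_n$ and $\hat\alpha_n/\hat\sigma_n^2$ converge in probability to their true values.*

*(ii) If $S_\infty=\infty$, then $(\hat\alpha_n,\hat m_n,\hat K_n,\hat\sigma_n)\to(\alpha_0,m_0,K_0,\sigma_0)$ in probability.*

*(iii) If $S_\infty<\infty$, then for every $a>1$ the laws of $(Y_i)_{i\ge0}$ under $(\alpha_0,m_0,K_0,\sigma_0)$ and $(a\alpha_0,m_0,K_0,\sqrt a\,\sigma_0)$ are equivalent. Hence no estimator of $\alpha$, and no estimator of $\sigma$, is consistent at both points.*

*(iv) If $N_n/\log n\to\infty$, the convergence in (i) is almost sure. If also $S_n/\log n\to\infty$, so is the convergence in (ii).*

Appendix A contains the proof.

*Remark 1.* On a relatively compact open set of parameters, a consistent estimator of $\theta$ exists if and only if the series diverges at every point of the set. In that case the MLE over the closure of the set is consistent. If $\sigma$ is known, as it effectively is under continuous observation, then (i) gives consistency of $(\hat\alpha_n,\hat m_n)$ for every schedule.

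*Remark 2.* Some restriction on $\alpha/\sigma^2$ is needed, although none is stated in [3, Theorem 3.1]. If $\alpha<\sigma^2/2$, then $X(t)\le X(0)e^{(\alpha-\sigma^2/2)t+\sigma B(t)}$ decays exponentially. Take $K=1$ and two shape parameters $m,m'>0$. Then $\int_0^\infty(X^m-X^{m'})^2dt<\infty$ almost surely under both laws. The Girsanov density thus has a finite positive limit under both, so the laws of the whole path are equivalent and $m$ cannot be estimated consistently. Our proofs do not use the theorem of [3].

### 3.3. Asymptotic normality of MLEs

Let $\dot\ell_i=\nabla_\theta\log p^\eta_{s\Delta_i}(Y_{i-1},Y_i)$, evaluated at $\theta_0$. Let $\mathcal I_n=\sum_{i\le n}\mathbb E\,\dot\ell_i\dot\ell_i^{\top}$ be the Fisher information, computed under the stationary law. Put $D_n=\operatorname{diag}(\sqrt{t_n},\sqrt{t_n},\sqrt{t_n},\sqrt n)$.

**Theorem 3.2.** *Suppose that $\sup_i\Delta_i<\infty$ and that $\theta_0$ is interior to $\Theta$. Then the eigenvalues of $D_n^{-1}\mathcal I_nD_n^{-1}$ are bounded away from $0$ and $\infty$, and*
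$$\mathcal I_n^{1/2}(\hat\theta_n-\theta_0)\longrightarrow N(0,\mathrm{Id}_4)\quad\text{in law}.$$

This is proved in Appendix B. No relation between $n$ and $t_n$ is required.

## 4. Examples of sampling schedules

**Gaps that do not tend to infinity.** The series diverges for every parameter value, so the MLE is consistent. For equidistant data it is strongly consistent and asymptotically normal, whatever the size of the gap.

**Logarithmic gaps.** If $\Delta_i=a\log(i+1)$, the series diverges exactly when $2\lambda_0a\le1$. Convergence is almost sure when $2\lambda_0a<1$. For the values $\alpha=1$, $m=2$, $\sigma=0.05$ simulated in [3], we have $\lambda=1.9925$, and the critical value of $a$ is about $0.251$.

**The boundary.** Suppose that $2\lambda_0\Delta_i=\log i+a\log\log i$ for large $i$. The series diverges exactly when $a\le1+\kappa_0$. For $1<a\le3/2$, two models with the same spectral gap can therefore fall on opposite sides of the threshold.

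## 5. Discussion-Conclusion

**Statement of principal findings.** The shape parameter and the carrying capacity can be recovered from any infinite record with $t_n\to\infty$. One explicit series decides whether the growth rate and the noise level can be recovered too.

**Strengths and weaknesses of the study.** The criterion is exact, and the MLE attains it however slowly the series diverges. On the other hand, we maximize over a compact set and exclude the critical case $\alpha=\sigma^2/2$. The results concern the exact MLE, and we make no claim about the convergence of a particular algorithm for computing it.

**Related work.** The dichotomy is in the spirit of Kakutani's theorem [12]. Controlling a likelihood through Hellinger affinities and smoothness follows Ibragimov and Has'minskii [11]. The geometric mean of two Markov kernels was used by Kazakos [13] and in [6]. Lemma A.5 is a form of the Hellinger subadditivity of [7]. The bound for sums of monotone processes in Step 5 is standard; see [15].

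**Meaning of the study.** The factor $\Delta^{1/2}$ comes from rare visits to very low population sizes. When $\kappa=1/2$, a range of log-sizes of length proportional to $\Delta$ splits into about $\sqrt\Delta$ windows. Each contributes order $e^{-2\lambda\Delta}$ to the squared Hellinger distance from independence.

**Unanswered questions and future research.** We do not obtain the limit law for unbounded gaps, the exact condition for almost sure convergence, or a criterion in the critical case.

## Appendix A. Proof of consistency

Fix a closed box $\mathcal H\times\mathcal S\subset(0,\infty)^3\times(0,\infty)$ with $\Theta$ in its interior. We use the maximum norm on parameters. Positive constants $c,C$ may change from line to line. They may depend on the box, on $\theta_0$ and on a fixed $\varepsilon>0$, but not on $n$ or the schedule.

Write $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ and $\tau(z)=z^2\wedge1$. Suppressing $\eta$, put
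$$q_t(x,y)=\pi(x)p_t(x,y),\qquad q_\infty=\pi\otimes\pi,\qquad r_t=q_t/q_\infty,$$
$$k_\infty=\psi\otimes\psi,\qquad g_t=k_t-k_\infty=(r_t-1)\sqrt{q_\infty}.$$
We identify kernels with operators on $L^2(\mathbb R)$. The operator $g_t$ is positive semidefinite, annihilates $\psi$, and has norm $e^{-\gamma t}$. Since $V\ge-C$, we have $k_t(x,y)\le e^{Ct}\phi_t(y-x)$.

Finally, let
$$w(t)=(1+\gamma_0t)^{\kappa_0}e^{-2\gamma_0t},\qquad \bar w_\eta(t)=e^{-2\gamma t}+\sqrt t\,e^{-\rho^2t/2}.$$
Then $S_n=\sum_{i\le n}w(s_0\Delta_i)$. Differentiating $\log w$, and using that $\gamma$ is Lipschitz in $\eta$, we get
$$w(t+u)\le e^{-\gamma_0u}w(t)\quad(u\ge0),\qquad \bar w_\eta(t)\le Cw(t)\quad\text{if }|\eta-\eta_0|\,t\le1.\tag{A.1}$$

### A.1. Estimates for one transition

**Lemma A.1.** *Let $t\ge2$ and $G_t(x,y)=\int_t^\infty|\partial_ug_u(x,y)|\,du$.*

*(a) We have $|g_t|\le Ce^{-\gamma t}$ and $|g_t|\le G_t$. For every $A>0$, $\iint_{x\ge-At}G_t^2\le C_A\bar w_\eta(t)$.*

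*(b) We have $h^2(q_t,q_\infty)\le C\bar w_\eta(t)$.*

*(c) For $\eta=\eta_0$ and large $t$, $\ 6h^2(q_t,q_\infty)\ge\int\tau(r_t-1)q_\infty\ge c\,w(t)$.*

*Proof.* (a) We have $g_t(x,y)=\langle k_{1/2}(x,\cdot),g_{t-1}k_{1/2}(y,\cdot)\rangle$, which gives the first bound. In particular $g_u\to0$ pointwise, so $|g_t|\le G_t$. Since $\partial_ug_u(x,\cdot)=-He^{-H}g_{u-1}(x,\cdot)$, Minkowski's inequality gives
$$\|G_t(x,\cdot)\|_2\le\gamma^{-1}\|g_{t-1}(x,\cdot)\|_2.$$
Also $\|g_t(x,\cdot)\|_2^2=g_{2t}(x,x)$. It therefore suffices to show, for large $A$ and $t\ge1$, that
$$\int_{-At}^\infty g_{2t}(x,x)\,dx\le C_A\bar w_\eta(t).\tag{A.2}$$

Let $e_0<e_1<\cdots$ be the Dirichlet eigenvalues of $H$ on $(-2At,\infty)$. By min–max, $e_0\ge0$ and $e_1\ge\gamma$. By the reflection principle, killing at $-2At$ lowers $k_{2t}(x,x)$ by at most $e^{Ct}\phi_{2t}(2x+4At)$. The left side of (A.2) is thus at most
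$$\sum_{j\ge1}e^{-2te_j}+\pi\big((-\infty,-At)\big)+e^{Ct-A^2t/2}.$$
For large $A$, the last two terms are at most $Ce^{-\rho^2t/2}$.

To count eigenvalues, suppose that $e_j\le\rho^2/4+z^2$ with $z\ge0$. The eigenfunction $f$ has $j$ interior zeros, and $e_j-V\le z^2+Ce^{my}-ce^{2my}$. Fix $y_*>0$ with $C\int_{-\infty}^{-y_*}|y|e^{my}dy\le1/2$. There are three regions.

- Between consecutive zeros $y_1<y_2\le-y_*$ we have $f(y)^2\le|y|\int_{y_1}^{y_2}f'^2$. On this interval, $\int f'^2=\int(e_j-V)f^2\le z^2\int f^2+\frac12\int f'^2$. Wirtinger's inequality gives $z(y_2-y_1)\ge c$, so there are at most $1+C_Atz$ such zeros.
- On $[C(1+z),\infty)$ we have $e_j<V$, so there is at most one zero.
- On $[-y_*,C(1+z)]$ we have $e_j-V\le z^2+C$. Sturm comparison gives at most $C(1+z)^2$ zeros.

Hence $\#\{j:e_j\le\rho^2/4+z^2\}\le C_A(1+tz+z^2)$. Separating the eigenvalues that are at most $\rho^2/4$, we obtain
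$$\sum_{j\ge1}e^{-2te_j}\le C_Ae^{-2\gamma t}+C_Ae^{-\rho^2t/2}\int_0^\infty4tz\,e^{-2tz^2}(1+tz+z^2)\,dz\le C_A\bar w_\eta(t).$$

(b) Use $(\sqrt r-1)^2\le(r-1)^2$ on $\{x\ge-At\}$ and $(\sqrt r-1)^2\le r+1$ elsewhere, with $A$ large.

(c) The first inequality holds pointwise for the integrands. If $\rho>2m$, then $\gamma$ is an isolated simple eigenvalue, with unit eigenfunction $f_1$. The first formula in the proof of (a) gives $e^{\gamma t}g_t\to f_1\otimes f_1$ pointwise. Fatou's lemma then yields the second inequality.

Now let $\rho\le2m$, so that $\gamma=\rho^2/4$. Fix $0<\delta<\gamma/(2\rho)$. For large $t$ and $x,y\in[-2\delta t,-\delta t]$, we have $V(x)\le\gamma$, and $|r_t(x,y)-1|\le1$ by (a). This range contains at least $c\sqrt t$ disjoint intervals $J$ of length $\sqrt t$.

The span of the first two Dirichlet sine functions of $J$ contains a unit vector $f\perp\psi$. It satisfies $\int(f'^2+Vf^2)\le\gamma+C/t$. Jensen's inequality for the spectral measure gives
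$$\Big(\iint_{J\times J}g_t^2\Big)^{1/2}\ge\langle f,g_tf\rangle=\langle f,e^{-tH}f\rangle\ge ce^{-\gamma t}.$$
Square this and sum over $J$. ∎

**Lemma A.2.** *For all $t>0$,*
$$\|\nabla_\eta\log p_t\|_{L^{10}(q_t)}\le C\sqrt{t\wedge1},\qquad \|t\,\partial_t\log p_t\|_{L^{10}(q_t)}\le C.$$
*These scores have conditional mean zero given $x$. Moreover, $h(q_t^\eta,q_t^{\eta_0})\le C|\eta-\eta_0|$ for $0<t\le\infty$.*

*Proof.* Write $q_t=\mathbb Ee^\Lambda$, where
$$\Lambda=\log\big(\psi(x)\psi(y)\phi_t(y-x)\big)-t\int_0^1V(\zeta_u)\,du.$$
We may differentiate under the expectation, because $V$ is bounded below and $\max|\omega|$ has Gaussian tails.

Under the probability measure $e^\Lambda dx\,dy\,\mathbb P(d\omega)$, the path $\zeta$ is the stationary diffusion with $s=1$, run for time $t$. The variables $|\zeta_u|$, $e^{m\zeta_u}$ and $|y-x|/\sqrt t$ therefore have uniformly bounded moments of every order.

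Let $\mathcal D$ be one of $\partial_\rho,\partial_\beta,\partial_m,t\partial_t$. Since $t\partial_t\zeta_u=\frac12(\zeta_u-x-u(y-x))$, each $L^p$ norm ($p<\infty$) of $\mathcal D\Lambda$ and $\mathcal D^2\Lambda$ is $O(1+t)$. Under the same measure,
$$\frac{\mathcal Dq_t}{q_t}=\mathbb E[\mathcal D\Lambda\mid x,y],\qquad\frac{\mathcal D^2q_t}{q_t}=\mathbb E[\mathcal D^2\Lambda+(\mathcal D\Lambda)^2\mid x,y].\tag{A.3}$$
For $t\le2$, this proves the bound on $t\partial_t\log p_t$. It also shows that
$$\nabla_\eta\log p_t=\nabla_\eta\log\psi(y)-\nabla_\eta\log\psi(x)+O_{L^{10}}(t)=O_{L^{10}}(\sqrt t).$$

For $t\ge2$, put $f=q_t^{1/10}-q_\infty^{1/10}$ and take norms in $L^{10}(dx\,dy)$. Lemma A.1, applied on a slightly larger box, gives $\|f\|^{10}\le h^2(q_t,q_\infty)\le Ce^{-ct}$. By (A.3), $\|\mathcal D^2f\|\le Ct^2$. Taylor's formula with step $t^{-2}$, taken in $\log t$ when $\mathcal D=t\partial_t$, yields $\|\mathcal Df\|\le Ct^2e^{-ct}+C\le C$. Hence $\mathcal D\log q_t$, and so $\mathcal D\log p_t$, is bounded in $L^{10}(q_t)$.

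The bounds from (A.3) allow us to differentiate $\iint v(x)q_t=\int v\pi$ for bounded $v$. This gives the conditional means. Integrating $\nabla_\eta\sqrt{q_t}$ along a segment gives the last claim. ∎

### A.2. Estimates for the whole sample

**Reduction to a stationary start.** Transition densities are positive, so the law of $(Y_i)_{i\ge1}$ is equivalent to its stationary version. The ratio $L_n(\theta)/L_n(\theta_0)$ equals the stationary likelihood ratio of $(Y_1,\dots,Y_n)$ times a factor that is positive, continuous in $\theta$, and independent of $n$. Dropping one gap changes $N_n$ and $S_n$ by at most one.

After relabelling, we may therefore work with the stationary density
$$f_\theta=\psi(y_0)\psi(y_n)\prod_{i=1}^nk_{s\Delta_i}(y_{i-1},y_i)=\prod_{i=0}^n\pi(y_i)\prod_{i=1}^nr_{s\Delta_i}(y_{i-1},y_i).$$
Let $\mathbb P_0$ be the stationary law at $\theta_0$, and put $Z_n(\theta)=f_\theta/f_{\theta_0}$. To exclude the MLE from a set, it suffices to show that the supremum of $Z_n$ over that set tends to zero.

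Let $\Gamma_\Delta$ be the operator with kernel $(k^\eta_{s\Delta}k^{\eta_0}_{s_0\Delta})^{1/2}$. Then
$$\mathbb E_0Z_n^{1/2}=\big\langle\sqrt{\psi\psi_0},\,\Gamma_{\Delta_1}\cdots\Gamma_{\Delta_n}\sqrt{\psi\psi_0}\big\rangle\le\prod_{i\le n}\|\Gamma_{\Delta_i}\|.\tag{A.4}$$

**Lemma A.3.** *Fix $\varepsilon>0$.*

*(a) If $|\eta-\eta_0|\ge\varepsilon$, then $\log\|\Gamma_\Delta\|\le-c(\Delta\wedge1)-c(s-s_0)^2$.*

*(b) If $|s-s_0|\ge\varepsilon$, then $\log\|\Gamma_\Delta\|\le-c(\Delta\wedge1)|\eta-\eta_0|^2-c\,w((s\wedge s_0)\Delta)$. For large $\Delta$, this also holds with $s=\infty$.*

*Proof.* Write $k,k'$ for the two kernels and $q,q'$ for the two pair densities. The norm of $\Gamma_\Delta$ is the supremum of $\langle f,\Gamma_\Delta f\rangle$ over unit vectors $f\ge0$. For such $f$, put $q_f=(f\otimes f)k$ and $q_f'=(f\otimes f)k'$, as pointwise products. Then
$$2-2\langle f,\Gamma_\Delta f\rangle=(1-\langle f,kf\rangle)+h^2(q_f,q_f')+(1-\langle f,k'f\rangle).$$

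Let $a=\langle f,\psi\rangle\in[0,1]$. The spectral gap gives $1-\langle f,kf\rangle\ge c(\Delta\wedge1)(1-a^2)$. Hölder's inequality gives $a^3\le(\int f^{1/2}\psi^{3/2})^2$. Since $k-k_\infty$ is positive semidefinite,
$$h^2(q,q_f)\le2-2\big\langle\sqrt{f\psi},k\sqrt{f\psi}\big\rangle\le2-2a^3\le3(1-a^2).$$
The same bounds hold for $k'$. The triangle inequality along $q,q_f,q_f',q'$ now yields
$$\|\Gamma_\Delta\|\le1-c(\Delta\wedge1)\,h^2(q,q').\tag{A.5}$$
From $k_t\le e^{Ct}\phi_t$ and Young's inequality, we also have
$$\|\Gamma_\Delta\|\le e^{C\Delta}\int\sqrt{\phi_{s\Delta}\phi_{s_0\Delta}}\le e^{C\Delta-c(s-s_0)^2}.\tag{A.6}$$

The family $\pi_\eta$ is identifiable. Its Fisher information is nonsingular, because $1,y,e^{my},ye^{my}$ are linearly independent. By compactness,
$$h(q,q')\ge h(\pi_\eta,\pi_{\eta_0})\ge c|\eta-\eta_0|.\tag{A.7}$$
For $\Delta\ge1$, (a) follows from (A.5) and (A.7), since $s$ is bounded. For $\Delta<1$, take a geometric mean of that bound with (A.6), giving (A.6) a small fixed weight.

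For (b), it suffices to obtain the two terms separately. The first comes from (A.5) and (A.7). For small $\Delta$, the second comes from (A.6). For the remaining $\Delta$, Lemma A.2 and (A.7) give
$$h(q^{\eta_0}_{s\Delta},q^{\eta_0}_{s_0\Delta})\le h(q,q')+C|\eta-\eta_0|\le Ch(q,q').$$
The left side is continuous and positive, so it is bounded below when $\Delta$ stays in a compact subset of $(0,\infty)$. For large $\Delta$, Lemma A.1 and (A.1) bound it below by
$$c\,w((s\wedge s_0)\Delta)^{1/2}-Cw((s\vee s_0)\Delta)^{1/2}\ge c'w((s\wedge s_0)\Delta)^{1/2},$$
also when $s=\infty$. Now apply (A.5). ∎

**Lemma A.4.** *Let $f_\theta^*$ be positive probability densities, continuously differentiable in $\theta$ on a box $Q\subset\mathcal H\times\mathcal S$. Suppose that $\|\partial_j\log f^*_\theta\|_{L^{10}(f_\theta^*)}\le a_j$ on $Q$, for $j=1,\dots,4$. Then $Z=f^*_\theta/f_{\theta_0}$ satisfies*
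$$\mathbb E_0\sup_QZ^{3/4}\le C\prod_{j=1}^4(1+a_j)\ \operatorname{avg}_Q\big(\mathbb E_0Z^{1/2}\big)^{1/2},$$
*where $\operatorname{avg}_Q$ denotes the uniform average over $Q$.*

*Proof.* Cut $Q$ into at most $C\prod(1+a_j)$ congruent boxes with sides $l_j\le1/a_j$. On each, apply the embedding $W^{1,5}((0,1)^4)\subset C([0,1]^4)$ to $Z^{3/20}$ after rescaling. This gives
$$\sup Z^{3/4}\le C\operatorname{avg}\Big[Z^{3/4}\Big(1+\sum_j|l_j\partial_j\log f^*_\theta|^5\Big)\Big].$$
Take expectations, use Cauchy–Schwarz with $Z^{3/4}=Z^{1/4}Z^{1/2}$, and sum over the boxes. ∎

For $f_\theta$ itself, Lemma A.2 and Burkholder's inequality allow the choice
$$a_1=a_2=a_3=C\sqrt{N_n},\qquad a_4=C\sqrt n.\tag{A.8}$$

**Lemma A.5.** *Let $P,P'$ be laws of Markov chains whose one-dimensional marginals all equal $\pi$. If their consecutive pairs have densities $q_i,q_i'$, then $h^2(P,P')\le\sum_ih^2(q_i,q_i')$.*

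*Proof.* Adding the $i$th coordinate increases $h^2$ by
$$\int\sqrt{dP_{i-1}dP'_{i-1}}\;h^2\big(p_i(y_{i-1},\cdot),p_i'(y_{i-1},\cdot)\big),$$
where $P_{i-1},P'_{i-1}$ are the laws of the earlier coordinates and $p_i,p_i'$ are the transitions. Bounding the geometric mean by the arithmetic mean gives $h^2(q_i,q_i')$. Infinite chains follow by passing to the limit. ∎

### A.3. Proof of parts (i), (iii) and (iv)

The set $\{|\eta-\eta_0|\ge\varepsilon\}$ is a finite union of boxes whose last factor is $\mathcal S$. Combining (A.4), Lemma A.3(a), Lemma A.4 and (A.8), we obtain
$$\mathbb E_0\sup_{|\eta-\eta_0|\ge\varepsilon}Z_n^{3/4}\le CN_n^{3/2}e^{-cN_n}\sqrt n\int_{\mathcal S}e^{-cn(s-s_0)^2}ds\le CN_n^{3/2}e^{-cN_n}.$$
This proves (i). In the same way, Lemma A.3(b) gives
$$\mathbb E_0\sup_{|s-s_0|\ge\varepsilon}Z_n^{3/4}\le Cn^2e^{-cS_n}.$$
Under the respective hypotheses of (iv), these bounds are summable in $n$. This proves (iv).

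Suppose now that $S_\infty<\infty$, so that $\Delta_i\to\infty$. Let $\mathbb P_a$ be the stationary law at $(\eta_0,as_0)$. Let $P^{(j)}$ use $s_0$ for the first $j$ transitions and $as_0$ afterwards. Positivity of the densities gives $P^{(j)}\sim\mathbb P_a$. For large $j$, Lemmas A.5 and A.1(b) give
$$h^2(P^{(j)},\mathbb P_0)\le\sum_{i>j}h^2(q_{as_0\Delta_i},q_{s_0\Delta_i})\le C\sum_{i>j}w(s_0\Delta_i)\longrightarrow0.$$
Thus $\mathbb P_0\ll\mathbb P_a$, and exchanging the two laws gives the converse. The original law of $(Y_i)_{i\ge0}$ is equivalent to the product of the law of $Y_0$ and the stationary law of $(Y_i)_{i\ge1}$. This proves (iii). ∎

### A.4. Proof of part (ii)

The bound $Cn^2e^{-cS_n}$ is useless when $S_n$ grows slowly, so a finer argument is needed. Fix $\varepsilon>0$ and put
$$S(s)=\sum_{i\le n}w((s\wedge s_0)\Delta_i).$$
This function is continuous and nonincreasing, and it equals $S_n$ for $s\ge s_0$.

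**Claim.** *Let $I=[s_1,s_2]\subset\mathcal S$ be at distance at least $\varepsilon$ from $s_0$. Suppose that $R^2\le S\le4R^2$ on $I$. If $R$ exceeds a constant, then*
$$\mathbb P_0\Big(\sup_{\mathcal H\times I}Z_n>e^{-R}\Big)\le C/R.$$

The range $s\ge s_0+\varepsilon$ is one such interval, with $R=\sqrt{S_n}$. The range $s\le s_0-\varepsilon$ is covered by such intervals with $R=2^j\sqrt{S_n}$, $j\ge0$. The probabilities sum to at most $C/\sqrt{S_n}\to0$. Together with (i), the claim therefore proves (ii).

We prove the claim in seven steps. Note that $\sum_iw(s_0\Delta_i)$ and $\sum_iw(s_1\Delta_i)$ are both at most $4R^2$. In particular,
$$\#\{i\le n:\Delta_i\le D\}\le4R^2e^{CD}\qquad(D>0).\tag{A.9}$$

**Step 1: localization.** For $d\ge0$, (A.4), Lemma A.3(b) and Lemma A.4 give
$$\mathbb E_0\sup_{|\eta-\eta_0|\ge d,\ s\in I}Z_n^{3/4}\le Cn^2\exp(-cN_nd^2-cR^2).$$
If $n\le e^R$, the choice $d=0$ proves the claim. Assume from now on that $n>e^R$. By (A.9), $n\le N_n+CR^2$, so $N_n\ge n/2$. The choice $d=n^{-2/5}$ then leaves only the region
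$$|\eta-\eta_0|\le n^{-2/5},\qquad s\in I.\tag{A.10}$$

**Step 2: short gaps.** Let $\mathcal L=\{i\le n:\Delta_i>R\}$. In $f_\theta$, replace $k_{s\Delta_i}$ by $k_\infty$ for each $i\in\mathcal L$. The result is a probability density. Its ratio $Z^\circ$ to $f_{\theta_0}$ satisfies
$$\log Z_n=\log Z^\circ+\sum_{i\in\mathcal L}\log r^\eta_{s\Delta_i}(Y_{i-1},Y_i).\tag{A.11}$$
Put
$$S^\circ=\sum_{i\notin\mathcal L}w((s_2\wedge s_0)\Delta_i)+\sum_{i\in\mathcal L}w(s_0\Delta_i),\qquad S'=\sum_{i\in\mathcal L}w(s_2\Delta_i).$$
Then $S^\circ+S'\ge S(s_2)\ge R^2$.

Apply (A.4) and Lemma A.3(b), with $s=\infty$ on the gaps in $\mathcal L$. On $\mathcal H\times I$ this gives
$$\mathbb E_0(Z^\circ)^{1/2}\le C\exp(-cN_n|\eta-\eta_0|^2-cS^\circ).$$
Only short gaps contribute to the score in $s$. By (A.9), Lemma A.4 thus applies with $a_4=e^{CR}$ and $a_1=a_2=a_3=C\sqrt{N_n}$. The Gaussian average over $\mathcal H$ cancels the factor $N_n^{3/2}$. By Markov's inequality, with probability at least $1-e^{-R}$,
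$$\sup_{\mathcal H\times I}\log Z^\circ\le CR-cS^\circ.\tag{A.12}$$

**Step 3: truncation.** Let $\mathcal C=\{|\eta-\eta_0|\le n^{-1/3}\}$. For $i\in\mathcal L$, set
$$u_i=A(\Delta_i\wedge\log n),\qquad J_i=[-u_i,\ m_0^{-1}\log u_i].$$
For $\eta\in\mathcal C$, the explicit form of $\pi_\eta$ gives $\pi_\eta(J_i^c)\le Ce^{-cu_i}$. Fix $A$ so large that $e^{-cu_i}\le n^{-2}+e^{-R}w(s_0\Delta_i)$. On $J_i$ we have $|\nabla_\eta\log\pi_\eta|\le C\log^2n$. Hence, for $\eta\in\mathcal C$,
$$\sum_{i\in\mathcal L}\pi_\eta(J_i^c)\le\frac CR,\qquad\text{and on }J_i,\quad \pi_\eta\ge n^{-C},\quad\Big|\frac{\pi_{\eta_0}}{\pi_\eta}-1\Big|\le n^{-1/4}.\tag{A.13}$$

Define
$$\xi_i(\eta,s)=(r^\eta_{s\Delta_i}-1)\mathbf 1_{J_i\times J_i}.$$
Functions of $(x,y)$ with index $i$ are also viewed as random variables, by evaluating them at $(Y_{i-1},Y_i)$. Outside an event of probability $C/R$, the sum in (A.11) equals $\sum_{\mathcal L}\log(1+\xi_i)$.

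By Lemma A.1(a) and (A.13), there is a constant $A'$ such that $\Delta_i>A'\log n$ implies $|\xi_i|\le1/n$ on $\mathcal C\times I$ and $w(s_2\Delta_i)\le1/n$. These indices contribute at most $1$ to that sum and to $S'$. In Steps 4–7, sums over $i$ run over
$$\mathcal M=\{i\le n:R<\Delta_i\le A'\log n\}.$$

**Step 4: reduction to finitely many values of $\eta$.** Choose $C_*$ with $V+C_*\ge1+ce^{2my}$, and put
$$U=t\int_0^1(V+C_*)(\zeta_u)\,du\ge0.\tag{A.14}$$
Every $\eta$-derivative of $V$ of order $d$ is bounded by $C_d(1+|y|)^d(V+C_*)$. The corresponding derivative of $e^{-U}$ is therefore bounded by
$$C_d(1+\max|\zeta|)^d(1+U)^de^{-U}\le C_d'(1+\max|\zeta|)^d.$$
By (2.2), that of $k_t$ is at most $C_de^{C_*t}(t+|x|+|y|)^d$ for $t\ge1$. On $J_i$, derivatives of $1/\psi$ are bounded by $1/\psi$ times a constant and a power of $\log n$. Consequently, on $\mathcal C\times I$, the $\eta$-derivatives of $\xi_i$ of order $d$ are at most $C_dn^{C_0}$, where $C_0$ does not depend on $d$.

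Fix an odd $d\ge3C_0+3$. On $\mathcal C$, the function $\xi_i(\cdot,s)$ is within $C/n$ of its Taylor polynomial of degree $d-1$. Lagrange interpolation on the uniform $d\times d\times d$ grid $\{\eta_j\}$ of $\mathcal C$ reproduces this polynomial. The centre $\eta_0$ is a node, and the Lagrange basis functions have gradients $O(n^{1/3})$. Thus, uniformly on (A.10),
$$\xi_i(\eta,s)=\xi_i(\eta_0,s)+\sum_j\epsilon_j(\eta)\,\xi_i(\eta_j,s)+O(1/n),\qquad|\epsilon_j(\eta)|\le Cn^{-1/15}.\tag{A.15}$$
The number of nodes is a constant, and $\epsilon_j$ does not depend on $i$ or $s$.

**Step 5: fluctuations, uniformly in $s$.** Write $\nu(f)=\int f\,q_\infty^{\eta_0}$, and put
$$F_i=\mathbf 1_{J_i\times J_i}\max_j\int_{s_1\Delta_i}^\infty|\partial_ur_u^{\eta_j}|\,du,\qquad\chi_i=r^{\eta_0}_{s_0\Delta_i}-1.$$
The $i$th pair has density $1+\chi_i$ with respect to $\nu$. Lemma A.1(a), (A.1) and (A.13) give
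$$\nu(F_i^2)\le Cw(s_1\Delta_i),\qquad\nu(\chi_i^2\mathbf 1_{J_i\times J_i})\le Cw(s_0\Delta_i).$$
Since $|s_1-s_0|\ge\varepsilon$ and $\Delta_i>R$, Cauchy–Schwarz and (A.1) yield
$$\sum_i\nu(F_i^2)\le CR^2,\qquad\sum_i\nu(F_i|\chi_i|)\le Ce^{-cR}R^2\le1.\tag{A.16}$$
It follows that
$$\sum_i\mathbb E_0F_i^2\mathbf 1_{\chi_i\le1}\le CR^2,\qquad\sum_i\mathbb E_0F_i\mathbf 1_{\chi_i>1}\le2.\tag{A.17}$$

Fix a node $\eta_j$. Let $z_i(s)=\xi_i(\eta_j,s)$ for all $i$, or $z_i(s)=\tau(\xi_i(\eta_j,s))$ for all $i$. In either case $z_i(\infty)=0$, and the total variation of $z_i$ on $[s_1,\infty]$ is at most $2F_i$. We show that, for each fixed $\delta>0$,
$$\mathbb P_0\Big(\sup_{s\in I}\Big|\sum_i\big(z_i(s)-\nu(z_i(s))\big)\Big|>\delta R^2\Big)\le\frac{C_\delta}R.\tag{A.18}$$

Put $v_i=z_i\mathbf 1_{\chi_i\le1}$. By (A.17), $\mathbb E_0\sum_i\sup_s|z_i-v_i|\le4$. Also $|\mathbb E_0v_i-\nu(z_i)|\le2\nu(F_i|\chi_i|)$, and these terms sum to at most $2$. It remains to control $\sum_i(v_i-\mathbb E_0v_i)$.

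List $\mathcal M$ as $i_1<i_2<\cdots$, and split it into three classes according to the rank modulo $3$. The pairs with indices $i_l$ and $i_{l+3}$ are separated by a time of at least $\Delta_{i_{l+1}}+R$. By Lemmas A.5 and A.1(b), the squared Hellinger distance between the joint law of the pairs in one class and the product of their laws is at most
$$C\sum_lw(s_0\Delta_{i_{l+1}}+s_0R)\le Ce^{-cR}R^2.$$
At a cost of $C/R$ in probability, we may therefore treat the pairs in each class as independent.

Symmetrize with independent standard normal multipliers $\mathcal N_i$. Each $v_i$ is a difference of two nonnegative nonincreasing functions that vanish at infinity and are bounded by $2F_i\mathbf 1_{\chi_i\le1}$. For any such functions $a_i$ and $s<s'$,
$$\sum_i\big(a_i(s)-a_i(s')\big)^2\le\sum_ia_i(s)^2-\sum_ia_i(s')^2.$$
Given the data, $\sum_i\mathcal N_ia_i(s)$ thus has smaller increment variances than a Brownian motion evaluated at $\sum_ia_i(s)^2$. The Sudakov–Fernique inequality and (A.17) give, for one class of independent pairs,
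$$\mathbb E\sup_s\Big|\sum_i(v_i-\mathbb Ev_i)\Big|\le C\Big(\sum_i\mathbb E_0F_i^2\mathbf 1_{\chi_i\le1}\Big)^{1/2}\le CR.$$
Markov's inequality proves (A.18).

**Step 6: means.** Let $f=\mathbf 1_{J_i}\pi_{\eta_0}/\psi_{\eta_j}-\psi_{\eta_j}$. Since $g_t^{\eta_j}$ annihilates $\psi_{\eta_j}$, we have
$$\nu(\xi_i(\eta_j,s))=\langle f,g^{\eta_j}_{s\Delta_i}f\rangle.$$
By (A.13), $\|f\|_2^2\le n^{-1/2}+\pi_{\eta_j}(J_i^c)$. For $s\in I$, the operator has norm at most $Cw(s_1\Delta_i)^{1/2}$. Cauchy–Schwarz gives
$$\sum_i|\nu(\xi_i(\eta_j,s))|\le Cn^{-1/2}\sum_iw(s_1\Delta_i)^{1/2}+C\le CR.\tag{A.19}$$
By Lemma A.1(c), we also have, for $s\in I$,
$$\sum_i\nu\big(\tau(\xi_i(\eta_0,s))\big)\ge\sum_i\big(c\,w(s_2\Delta_i)-2\pi_{\eta_0}(J_i^c)\big)\ge cS'-C.\tag{A.20}$$

**Step 7: conclusion.** By (A.15) and the inequality $\tau(x+y)\le2\tau(x)+2\tau(y)$,
$$\tau(\xi_i(\eta,s))\ge\tfrac12\tau(\xi_i(\eta_0,s))-\tau\big(Cn^{-1/15}F_i+C/n\big).$$
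Since $\tau(z)\le z^2\wedge|z|$, (A.17) shows that the sum of the subtracted terms has expectation at most $C(n^{-2/15}R^2+1)\le C$. This sum exceeds $R$ with probability at most $C/R$.

Combine this with (A.15) and (A.18)–(A.20). With probability at least $1-C_\delta/R$, uniformly on (A.10),
$$\sum_i\xi_i(\eta,s)\le C\delta R^2+CR,\qquad\sum_i\tau(\xi_i(\eta,s))\ge cS'-\delta R^2-CR.$$
Now use $\log(1+z)\le z-\tau(z)/4$ for $z>-1$, together with (A.11) and (A.12). We obtain
$$\log Z_n\le-c(S^\circ+S')+C\delta R^2+CR\le-(c-C\delta)R^2+CR.$$
Here $c$ and $C$ do not depend on $\delta$. Fix $\delta=c/(2C)$. For large $R$ the right side is below $-R$. This proves the claim and completes the proof of Theorem 3.1. ∎

## Appendix B. Proof of asymptotic normality

Constants may now depend on $\sup_i\Delta_i$. Write $T=t_n$, so that $T\le Cn$. Since $S_n\ge cn$, Theorem 3.1 gives consistency.

We work under the stationary law. This suffices for two reasons. The first transition contributes $O_P(1)$ to the derivatives of $\log L_n$, uniformly on the box. Also, the central limit theorem below is stable with a constant limiting variance, so it persists under an absolutely continuous change of law.

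**Step 1: the information matrix.** Let $d_i=\operatorname{diag}(\sqrt{\Delta_i},\sqrt{\Delta_i},\sqrt{\Delta_i},1)$. By Lemma A.2, $d_i^{-1}\dot\ell_i$ is bounded in $L^{10}$. Its covariance is thus a bounded continuous function of $\Delta_i$.

This covariance is positive definite. Indeed, suppose that $v\cdot\dot\ell_i$ vanishes identically. The identity $p_t(x,y)/p_t(y,x)=\pi(y)/\pi(x)$ shows that $v_\eta\cdot\nabla_\eta\log\pi$ is constant, so $v_\eta=0$. Then $v_s=0$, because $\partial_tk_t\not\equiv0$.

Let $\mathcal N_i=(B(t_i)-B(t_{i-1}))/\sqrt{\Delta_i}$. From (2.2), (A.3) and the equation for $Y$,
$$d_i^{-1}\dot\ell_i=\Big(\sqrt{s_0/2}\,\nabla_\eta b(Y_{i-1})\,\mathcal N_i,\ \frac{\mathcal N_i^2-1}{2s_0}\Big)+O_{L^4}(\sqrt{\Delta_i}).\tag{B.1}$$
The leading term also has a positive definite covariance. Since $\sum_id_i^2=D_n^2$, compactness shows that $\Sigma_n=D_n^{-1}\mathcal I_nD_n^{-1}$ has eigenvalues in $[c,C]$.

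**Step 2: higher derivatives.** With $U$ as in (A.14),
$$\log p_t=\log\psi(y)-\log\psi(x)+\log\phi_t(y-x)+C_*t+\log\mathbb Ee^{-U}.\tag{B.2}$$
For bounded $t$, the derivatives of $U$ in $(\eta,\log t)$ of orders one to three are at most $C(1+|x|+|y|+\max|\omega|)^3U$. The derivatives of $\log\mathbb Ee^{-U}$ are polynomials, without constant term, in the joint moments of these derivatives under
$$\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,e^{-U}]/\mathbb Ee^{-U}.$$
Chebyshev's association inequality gives
$$\tilde{\mathbb E}U^k\le\mathbb EU^k\le C_kt^ke^{C_k(x_++y_+)}.$$
Jensen's inequality gives $\tilde{\mathbb E}e^{\max|\omega|}\le Ce^{\mathbb EU}$, and hence $\tilde{\mathbb E}\max|\omega|^k\le C_k(1+\mathbb EU)^k$. With $t=s\Delta$, the first three $\theta$-derivatives of the last two terms of (B.2) are therefore bounded, uniformly on the box, by
$$C\Delta(1+|x|+|y|)^Ce^{C(x_++y_+)}.$$
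Under stationarity, this bound is $O(\Delta)$ in every $L^p$ with $p<\infty$.

The terms $\log\psi$ telescope in $\log L_n$, and the Gaussian term depends only on $s$. So the third derivatives of $\log L_n$ are uniformly $O_P(T)$, except $\partial_s^3\log L_n$, which is $O_P(n)$. It follows that $D_n^{-1}\nabla^2\log L_n(\theta)D_n^{-1}$ has Lipschitz constant $O_P(1)$.

**Step 3: laws of large numbers.** Let $e_i$ be a square integrable function of the path on $[t_{i-1},t_i]$. For $i<j$, the spectral gap gives
$$|\operatorname{Cov}(e_i,e_j)|\le\|e_i\|_2\|e_j\|_2\,e^{-\lambda_0(t_{j-1}-t_i)}.$$
Use $2\|e_i\|_2\|e_j\|_2\le\|e_i\|_2^2\Delta_j/\Delta_i+\|e_j\|_2^2\Delta_i/\Delta_j$ and the boundedness of the gaps. This yields
$$\operatorname{Var}\sum_ie_i\le C\sum_i\|e_i\|_2^2/\Delta_i.\tag{B.3}$$

Let $\ddot\ell_i$ be the Hessian of the $i$th log-density at $\theta_0$. By (B.1) and Step 2, the entries of both $\dot\ell_i\dot\ell_i^\top$ and $\ddot\ell_i$ have the following form.

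- The $\eta\eta$ entries are $O_{L^2}(\Delta_i)$, apart from telescoping terms in $\ddot\ell_i$.
- The $\eta s$ entries are $O_{L^2}(\sqrt{\Delta_i})$.
- The $ss$ entry is a fixed polynomial in $\mathcal N_i$ plus $O_{L^2}(\sqrt{\Delta_i})$.

The $\mathcal N_i$ are independent. By (B.3), the sums normalized by $D_n^{-1}$ on both sides therefore have variances $O(1/T+1/n)$. Since $\mathbb E\ddot\ell_i=-\mathbb E\dot\ell_i\dot\ell_i^\top$,
$$D_n^{-1}\sum_i\dot\ell_i\dot\ell_i^\top D_n^{-1}=\Sigma_n+o_P(1),\qquad D_n^{-1}\sum_i\ddot\ell_i\,D_n^{-1}=-\Sigma_n+o_P(1).$$

**Step 4: the limit law.** We use [9, Theorem 3.2] in the following form. Suppose that a martingale difference array has nested filtrations, that its largest term tends to zero in $L^2$, and that its sum of squares tends to $1$ in probability. Then its sum converges stably to $N(0,1)$.

The $\dot\ell_i$ are martingale differences, and $\sum_i\mathbb E|D_n^{-1}\dot\ell_i|^4\le C(1/T+1/n)\to0$. By Step 3 and the Cramér–Wold device,
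$$\Sigma_n^{-1/2}D_n^{-1}\sum_i\dot\ell_i\longrightarrow N(0,\mathrm{Id}_4)\quad\text{stably}.$$
With probability tending to one, $\nabla\log L_n(\hat\theta_n)=0$. Taylor's formula, consistency and Steps 2–3 then give
$$(\Sigma_n+o_P(1))\,D_n(\hat\theta_n-\theta_0)=D_n^{-1}\sum_i\dot\ell_i.$$
Hence $\Sigma_n^{1/2}D_n(\hat\theta_n-\theta_0)\to N(0,\mathrm{Id}_4)$ in law. Finally, $\mathcal I_n^{1/2}=O_n\Sigma_n^{1/2}D_n$ for a deterministic orthogonal matrix $O_n$. This proves Theorem 3.2. ∎
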